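\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,upgreek}
\usepackage[cm]{fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\rN}{{\scriptscriptstyle\mathrm N}}
\newcommand{\rT}{{\scriptscriptstyle\mathrm T}}
\newcommand{\rF}{{\scriptscriptstyle\mathrm F}}
\newcommand{\rD}{{\scriptscriptstyle\mathrm D}}
\newcommand{\GC}{\Gamma_{\scriptscriptstyle\mathrm C}}
\newcommand{\GD}{\Gamma_{\scriptscriptstyle\mathrm D}}
\newcommand{\Kt}{{\tilde K}}
\newcommand{\WW}{\mathscr W}
\newcommand{\ZZ}{\mathscr C}
\newcommand{\HH}{\mathcal H}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dd}{\,\mathrm d}

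\begin{document}

\begin{center}
\Large\bfseries
H\"older-stable identification of a unilateral adhesive contact\\ from remote reaction forces.
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{center}
\begin{minipage}{15.5cm}
\small
\noindent\textbf{Abstract}: A plane elastic body glued to a rigid obstacle is loaded on a distant part of its boundary, and only the reaction forces there are recorded. The distributed elasticity moduli and fracture toughness of the adhesive are to be identified. Without the non-penetration constraint, the moduli are Robin coefficients and admit no H\"older stability estimate, even if all loads are used. It is shown that the constraint removes this severe ill-posedness. For $C^s$ parameters, $s>3$, known near the ends of a flat contact boundary, loads from a finite-dimensional space determine the tangential and normal moduli with the H\"older exponents $s/(s{+}1)$ and $s/(s{+}3)$, up to a logarithmic factor. Both exponents are optimal. Two steps of the semi-implicit delamination scheme determine also the toughness with a H\"older estimate.

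\medskip
\noindent\textbf{Keywords}: identification, adhesive contact, delamination, Signorini problem, inverse Robin problem, conditional stability, Runge approximation.

\medskip
\noindent\textbf{AMS Classification}: 35J87, 35R30, 74G75, 74M15, 74R20.
\end{minipage}
\end{center}

\section{Introduction}

Thin layers on the surface of a body are often described by a {\it Robin condition}. For an elastic body it reads
\begin{align}\label{robin}
\C e(u)\vec n+Ku=0\quad\text{ on }\GC,
\end{align}
where $\vec n$ is the outward normal and $K$ is the stiffness of the layer. Typically $\GC$ is inaccessible, and $K$ has to be found from measurements on another part of the boundary. This is a standard example of a {\it severely ill-posed} problem. For the Laplace equation the coefficient is unique \cite{CJ}, but the optimal stability is logarithmic \cite{ADR}. Lipschitz estimates hold for coefficients from a finite-dimensional space \cite{HM,Sin}, with a constant which grows exponentially with the dimension, cf.\ \cite{Sin}.

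Here we consider the {\it unilateral adhesive contact} studied by Adam, Outrata and Roub\'\i\v cek \cite{AOR}. In that model, \eqref{robin} is combined with the Signorini constraint $u_\rN\ge0$ and with irreversible damage of the adhesive. The unknowns are three functions on $\GC$: the fracture toughness $\alpha_\rF$ and the moduli $\kappa_\rN$, $\kappa_\rT$. In \cite{AOR} they are computed by fitting the displacement in the whole body and the damage on $\GC$. The applications mentioned there include buried interfaces, for which such data are not available. One is thus led to ask how well these three functions are determined by the forces on the loaded boundary $\GD$ alone.

The constraint hides $\kappa_\rN$ wherever it is active, so one might expect it to make the identification harder. Our aim is to show that it does the opposite. Let $d$ be the discrepancy between the load--reaction maps of two intact adhesives, restricted to a suitable finite-dimensional space of loads. Under the assumptions of Section~\ref{sect-model}, which include an a priori bound in $C^s$ with $s>3$, we prove for small $d$ that
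\begin{align}\label{intro}
\|\tilde\kappa_\rT-\kappa_\rT\|_\infty\le C\big(d|\log d|\big)^{s/(s+1)},\qquad
\|\tilde\kappa_\rN-\kappa_\rN\|_\infty\le C\big(d|\log d|\big)^{s/(s+3)}.
\end{align}
Neither exponent can be increased, even if all loads are admitted. If the constraint is dropped, no H\"older estimate holds.

The reason is the following. The reaction depends linearly on the load as long as the gap $u_\rN$ is open, and it ceases to do so when the body touches the obstacle. This event is visible from far away, and it says that the gap and its derivative vanish at some point $x\in\GC$. By varying the load we move $x$ along $\GC$. Changes of $\kappa_\rT$ and $\kappa_\rN$ at a point $y$ influence the gap at $x$ through the kernels $\sgn(y{-}x)$ and $(y{-}x)^2\log|y{-}x|$. These define elliptic operators of the orders $-1$ and $-3$, which explains the exponents in \eqref{intro}.

Inverse problems with unilateral conditions have been studied recently. The shape of a Signorini obstacle is recovered in \cite{HLLOZ,Zhao}, cf.\ \cite{Stab} for stability. A bulk coefficient is sought in \cite{HKS} and a Tresca friction threshold in \cite{BKOR}. That a nonlinearity can help in an inverse problem is a known principle, cf.\ \cite{KLU}. Runge approximation and monotonicity were applied to Robin coefficients in \cite{HM}, and we absorb a quadratic remainder by interpolation as in \cite{SU}. We are not aware of an earlier H\"older estimate for an infinite-dimensional class of finitely smooth Robin coefficients from remote static data.

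The model and the data are described in Section~\ref{sect-model}, and Section~\ref{sect-aux} prepares two results on the linear problem. We prove \eqref{intro} in Section~\ref{sect-moduli} and a H\"older estimate for the toughness in Section~\ref{sect-tough}. Section~\ref{sect-opt} shows that the exponents in \eqref{intro} are optimal and that the constraint is indispensable.

\section{Adhesive contact problem and the measured data}\label{sect-model}

Let $\Omega\subset\R^2$ be a bounded Lipschitz domain. Our standing assumptions are:
\begin{itemize}
\item[(A1):] $\GC=(0,1){\times}\{0\}\subset\partial\Omega$ and $\Omega$ lies locally above $\GC$; the set $\GD\subset\partial\Omega$ is a closed arc of positive length, disjoint from $\overline{\GC}$;
\item[(A2):] $\C$ is the constant isotropic plane-strain tensor with Young modulus $E>0$ and Poisson ratio $\nu\in(-1,\frac12)$;
\item[(A3):] $\varepsilon>0$, and $h\in C^2[0,1]$ is strictly convex with $h'(1)\le0$;
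\item[(A4):] $\Pi$ is the set of all $\pi=(\alpha_\rF,\kappa_\rN,\kappa_\rT)$ with $\|\pi\|_{C^s[0,1]}\le M$, with all components $\ge1/M$, and with $\pi=\pi_*$ outside $I$. Here $s>3$ is not an integer, $I\subset(0,1)$ is a compact interval, and $\pi_*\in C^\infty[0,1]^3$ satisfies both bounds strictly.
\end{itemize}
We identify $\GC$ with $(0,1)$, write $u=(u_\rT,u_\rN)=u_\rT e_\rT+u_\rN e_\rN$, and put $K=\operatorname{diag}(\kappa_\rT,\kappa_\rN)$. Integrals and norms $\|\cdot\|_\infty$ without a specified domain refer to $\GC$. The space of loads is $\WW=H^{1/2}(\GD;\R^2)$, with the norm $\|\cdot\|$. With the small-strain tensor $e(u)$, let
$$
a_K(u,\varphi):=\int_\Omega\C e(u){:}e(\varphi)\dd x+\int Ku{\cdot}\varphi .
$$
For $w\in\WW$ and any bounded diagonal $K\ge0$, we denote by $u_K^w\in H^1(\Omega;\R^2)$ the solution of
\begin{align}\label{signorini}
\text{Minimize }\ \tfrac12a_K(u,u)\ \ \text{ subject to }\ u|_{\GD}=w\ \text{ and }\ u_\rN\ge0\text{ on }\GC.
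\end{align}
The semi-implicit scheme of \cite[Section 5]{AOR}, started from the intact state $z^0=1$, is as follows. Given loads $w^1,w^2,\dots$, one puts $u^k=u^{w^k}_{z^{k-1}K}$ and takes for $z^k$ the solution of
\begin{align}\label{damage}
\text{Minimize }\ \int h(z)+\frac\varepsilon2|z'|^2+\Big(\frac12Ku^k{\cdot}u^k-\alpha_\rF\Big)z\ \ \text{ subject to }\ 0\le z\le z^{k-1}.
\end{align}

The {\it reaction} $F_K(w)\in\WW^*$ is defined by $\langle F_K(w),w'\rangle:=a_K(u_K^w,\varphi)$, where $\varphi$ is any $H^1$ function equal to $w'$ on $\GD$ and to $0$ on $\GC$. It is the gradient of the optimal value of \eqref{signorini} with respect to $w$, and it is positively homogeneous in $w$. By Korn's inequality, $u_K^w$ and $F_K(w)$ are Lipschitz continuous in $(K,w)\in L^\infty{\times}\WW$ on bounded sets.

For a subspace $W\subset\WW$ we define the discrepancy
$$
d_W(K,\Kt):=\sup\big\{|\langle F_K(w)-F_\Kt(w),w'\rangle|\ \big|\ w,w'\in W,\ \|w\|\le1,\ \|w'\|\le1\big\}.
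$$
If $\dim W=n$, this compares two maps $\R^n\to\R^n$: one prescribes the amplitudes of $n$ loading patterns and reads the $n$ conjugate forces. These data involve neither $\alpha_\rF$ nor the time discretization, and by homogeneity they can be taken at arbitrarily small loads.

To see the toughness, we first damage the adhesive and then repeat the measurement. Writing $z_\pi^w$ for the function $z^1$ produced by $w^1=w$, we put
$$
\hat d_{W,R}(\pi,\tilde\pi):=\sup\big\{d_W(z_\pi^wK,z_{\tilde\pi}^w\Kt)\ \big|\ w\in W,\ \|w\|\le R\big\}.
$$
The zero load causes no damage, so that $\hat d_{W,R}(\pi,\tilde\pi)\ge d_W(K,\Kt)$.

\section{Notation and the problem without the constraint}\label{sect-aux}

We fix compact intervals $I\subset J\subset J'\subset(0,1)$, each in the interior of the next one. We also fix $\gamma\in(0,\frac12)$ with $3+2\gamma<s$ and put $\sigma=\gamma/2$. The constants $c,C>0$ are uniform in $\pi,\tilde\pi\in\Pi$ and $x\in J$, and they do not change when $W$ is enlarged. The subscript ``loc'' refers to the open interval $\GC$, and inclusions in function spaces are meant with uniform bounds. The upright $\uppi$ is the usual number, $\HH$ is the Hilbert transform, and functions are extended by zero before $\HH$ is applied. We put $\omega(d):=d\log(2{+}1/d)$ and $\omega(0):=0$.

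The Zygmund space $\ZZ^\tau=B^\tau_{\infty,\infty}(\R)$ has the norm $\sup_{j\ge0}2^{j\tau}\|\Delta_jq\|_{L^\infty(\R)}$, where $\Delta_j$ are the Littlewood--Paley blocks, cf.\ \cite{Tri}. It equals $C^\tau$ for non-integer $\tau>0$. Its norm is log-convex in $\tau$, and
\begin{align}\label{interp}
\|q\|_\infty\le C\|q\|_{\ZZ^{-m}}^{\tau/(\tau+m)}\|q\|_{\ZZ^\tau}^{m/(\tau+m)}\qquad\text{for }m,\tau>0.
\end{align}
For $\pi,\tilde\pi\in\Pi$ we write $Q=\Kt-K=\operatorname{diag}(q_\rT,q_\rN)$, which is supported in $I$, and
$$
\|Q\|_*:=\|q_\rT\|_{\ZZ^{-1}}+\|q_\rN\|_{\ZZ^{-3}},\qquad
[Q]:=\|q_\rT\|_{H^{-1-\sigma}(\R)}+\|q_\rN\|_{H^{-3-\sigma}(\R)}.
$$

Let $v_K^w$ be the solution of \eqref{signorini} without the constraint $u_\rN\ge0$, and let $\Lambda_Kw$ be its reaction. Let $H^1_\rD$ consist of the $H^1$ fields which vanish on $\GD$. For $f\in L^2(\GC;\R^2)$, we denote by $G_Kf$ the field in $H^1_\rD$, and also its trace on $\GC$, which satisfies $a_K(G_Kf,\varphi)=\int f{\cdot}\varphi$ for all $\varphi\in H^1_\rD$. The weak formulations give
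\begin{align}\label{ident}
v_\Kt^w-v_K^w=-G_\Kt(Qv_K^w),\quad G_K=G_0-G_KKG_0,\quad
\langle(\Lambda_\Kt{-}\Lambda_K)w,w'\rangle=\int Qv_K^w{\cdot}v_\Kt^{w'} .
\end{align}
By \cite{HMW}, the Lam\'e operator with our mixed boundary conditions is an isomorphism of $W^{1,p}_\rD$ onto $(W^{1,p'}_\rD)^*$ for all $p\ge2$ close to $2$. We apply this to $G_Kf$, and to $v_K^w$ multiplied by a cut-off function vanishing near $\GD$. It follows that both are continuous on $\overline{\GC}$ and
\begin{align}\label{sup}
\|G_Kf\|_\infty\le C\|f\|_{L^2},\qquad\|v_K^w\|_\infty\le C\|w\|,\qquad\|v_\Kt^w-v_K^w\|_\infty\le C\|Q\|_\infty\|w\|.
\end{align}
Both \eqref{ident} and \eqref{sup} hold for all measurable moduli with values in $[0,M]$.

The surface displacement of a half-plane under a point force is given by the Flamant kernel, cf.\ \cite[Chapter 2]{Joh},
$$
\mathcal F(t)=\begin{pmatrix}-A\log|t|&-B\sgn t\\ B\sgn t&-A\log|t|\end{pmatrix},\qquad
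A=\frac{2(1{-}\nu^2)}{\uppi E}>0,\quad B=\frac{(1{-}2\nu)(1{+}\nu)}{2E}>0.
$$
The Green function of $\Omega$ with a pole $x\in\GC$ differs from a cut-off half-plane solution by a corrector whose data are smooth and depend smoothly on $x$. Hence $G_0$ has the kernel $\mathcal F(y{-}x)+\mathcal R(y,x)$, where $\mathcal R$ is smooth on $\GC{\times}\GC$. Moreover, $\mathcal R$ and its $x$-derivatives are bounded for $y\in\GC$ and $x$ in a compact set. By symmetry the same holds with $x$ and $y$ interchanged. In particular,
\begin{align}\label{deriv}
(G_0f)'=-\uppi A\,\HH f+2B(-f_\rN,f_\rT)+(\mathcal Rf)',\qquad\text{where }\ \mathcal R:L^2\to C^\infty_\loc .
\end{align}
Thus $G_0$ gains one derivative in the local Sobolev spaces and in the local H\"older spaces of non-integer order. Bootstrapping in $v_K^w=v_0^w-G_0(Kv_K^w)$, we obtain for $\pi,\tilde\pi\in\Pi$
\begin{align}\label{reg}
\|v_K^w\|_{C^{4+\gamma}(J')}\le C\|w\|,\qquad\|v_\Kt^w-v_K^w\|_{C^1(J')}\le C\|Q\|_{C^\gamma}\|w\|.
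\end{align}

The first lemma isolates the two elliptic operators mentioned in the introduction. Put
$$
\Phi_\rT(x):=\int\sgn(y{-}x)\,q_\rT(y)\dd y,\qquad\Phi_\rN(x):=\int(y{-}x)^2\log|y{-}x|\,q_\rN(y)\dd y .
$$
Whenever a point $x$ is fixed, we abbreviate $t=y-x$.

\begin{lemma}\label{lem-green}
Let $x\in J$ and $i\in\{0,1\}$. If $\|v\|_{C^4(J')}\le C$ and $v(y)=(i,t^2)+O(|t|^3)$, then
$$
\big|(G_\Kt(Qv))_\rN(x)+A\Phi_\rN(x)+iB\Phi_\rT(x)\big|\le C[Q].
$$
\end{lemma}

\begin{proof}
By \eqref{sup}, there is $g\in L^2$ such that $(G_\Kt f)_\rN(x)=\int g{\cdot}f$ for all $f$. By \eqref{ident} and the symmetry of $G_0$,
$$
g=\mathcal F(t)e_\rN+\varrho\qquad\text{with}\qquad\varrho=\mathcal R(\cdot,x)e_\rN-G_0(\Kt g)\in H^1_\loc .
$$
We claim that $t^j\varrho\in H_\loc^{j+1+\sigma}$ for $j=0,1,2$. By induction we may assume $t^j\varrho\in H_\loc^{j+\sigma}$. As $\sigma<\frac12$, we also have $t^j\mathcal F(t)\in H_\loc^{j+\sigma}$, and hence $t^j\Kt g\in H_\loc^{j+\sigma}$. Since $t^j\HH f-\HH(t^jf)$ is a polynomial, \eqref{deriv} gives $t^j\varrho'\in H_\loc^{j+\sigma}$. The claim now follows from $(t^j\varrho)'=t^j\varrho'+jt^{j-1}\varrho$. In particular, $\varrho$, $\varrho'$, $t\varrho''$ and $t^2\varrho'''$ belong to $H^\sigma_\loc$.

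It suffices to show that
\begin{align*}
v_\rT g_\rT+iB\sgn t&=v_\rT\varrho_\rT-B(v_\rT{-}i)\sgn t\ \in H^{1+\sigma}(J'),\\
v_\rN g_\rN+At^2\log|t|&=v_\rN\varrho_\rN-A\beta\log|t|\ \in H^{3+\sigma}(J'),\qquad\text{where }\beta:=v_\rN-t^2.
\end{align*}
The first inclusion holds because $v_\rT(x)=i$. For the second one we compute
\begin{align*}
(v_\rN\varrho_\rN)'''&=v_\rN'''\varrho_\rN+3v_\rN''\varrho_\rN'+3(v_\rN'/t)\,t\varrho_\rN''+(v_\rN/t^2)\,t^2\varrho_\rN''',\\
(\beta\log|t|)'''&=\beta'''\log|t|+3\beta''/t-3\beta'/t^2+2\beta/t^3 .
\end{align*}
By Taylor's formula, all the factors built from $v_\rN$ and $\beta$ are bounded in $C^1(J')$. Both right-hand sides therefore belong to $H^\sigma(J')$.
\end{proof}

The second lemma is a uniform version of the Runge approximation. It provides all the loads we shall need.

\begin{lemma}\label{lem-runge}
Let $\mathcal T\subset C^s([0,1];\R^2)$ be bounded and let $\delta>0$. There are a finite-dimensional $W\subset\WW$ and $R>0$ such that, for all $\pi\in\Pi$, $\phi\in\mathcal T$ and $x\in J$, some $w\in W$ with $\|w\|\le R$ satisfies
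$$
\|v_K^w-\phi\|_{C^{3+\gamma}(J')}\le\delta\qquad\text{and}\qquad|v_K^w(y)-\phi(y)|\le\delta|y{-}x|^3\ \text{ for all }y\in\GC .
$$
\end{lemma}

\begin{proof}
We work in the Fr\'echet space $X=C(\overline{\GC})\cap C^{3+\gamma}_\loc$. First we show that every $\phi\in C^\infty[0,1]^2$ is a limit of traces of fields $v_0^w$. Let $\ell\in X^*$ annihilate all these traces. By the Hahn--Banach theorem, we have to prove $\ell(\phi)=0$.

Enlarge $\Omega$ to a Lipschitz domain $\hat\Omega$ by pushing a small interior piece of $\GD$ outwards. For $f\in C_c^\infty(\hat\Omega;\R^2)$, let $\varphi_f$ solve the Lam\'e system in $\hat\Omega$ with the body force $f$, with zero displacement on the modified arc $\GD$, and with zero traction elsewhere. The distribution $f\mapsto\ell(\varphi_f)$ solves the homogeneous Lam\'e system, so it is analytic in $\hat\Omega$. It vanishes on $\hat\Omega{\setminus}\overline\Omega$, because $\varphi_f|_\Omega$ has the form $v_0^w$ if $f$ is supported there. Hence $\ell(\varphi_f)=0$ for all $f$.

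Let $\psi\in C_c^\infty(\GC;\R^2)$. We solve the Cauchy problem with displacement $\psi$ and zero traction by a formal series in $x_2$ and apply Borel's lemma. This gives a smooth field, supported near $\operatorname{supp}\psi$, whose body force vanishes to infinite order on $\GC$. Such a force is a $C^\infty$ limit of test functions, and so $\ell(\psi)=0$. As $\ell$ involves derivatives only on a compact subinterval, a cut-off shows that $|\ell(\varphi)|\le C\|\varphi\|_\infty$ on $C(\overline{\GC})\cap C^\infty_\loc$. The fields $\varphi_f$ have traces in this space and are dense in $W^{1,p}_\rD(\hat\Omega)$ for some $p>2$. They thus approximate $\phi$ uniformly, and $\ell(\phi)=0$.

Now let $\pi\in\Pi$ and $\phi\in C^s$. By mollification and the first part, there are loads $w_j$ such that $\xi_j:=v_0^{w_j}-\phi-G_0(K\phi)\to0$ in $X$. The error $\eta_j:=v_K^{w_j}-\phi$ solves $\eta_j+G_0(K\eta_j)=\xi_j$, that is, $\eta_j=\xi_j-G_K(K\xi_j)$. It tends to zero uniformly by \eqref{sup}, and then in $X$ by \eqref{deriv}.

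The set $\Pi$ is compact in $C[0,1]^3$, the set $\mathcal T$ is precompact in $X$, and $K\mapsto v_K^w$ is continuous into $C(\overline{\GC})\cap C^{3+\gamma}(J')$ by \eqref{sup} and \eqref{reg}. Hence a finite set of loads achieves a given accuracy $\delta'$ in this space for all $\pi$ and $\phi$. We may assume that $\mathcal T$ contains a basis of the vector polynomials of degree at most two. For small $\delta'$, the 2-jets at $x$ of their six approximations form a uniformly invertible matrix. Adding a combination of the corresponding loads with coefficients $O(\delta')$, we annihilate the 2-jet of $v_K^w-\phi$ at $x$. Taylor's formula on $J'$ and the uniform bound outside $J'$ complete the proof.
\end{proof}

\section{Identification of the elasticity moduli of the adhesive}\label{sect-moduli}

We begin with a qualitative statement which reduces the problem to small $Q$.

\begin{lemma}\label{lem-qual}
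For every $\delta>0$ there are a finite-dimensional $W\subset\WW$ and $d_0>0$ such that $\|Q\|_\infty\le\delta$ whenever $\pi,\tilde\pi\in\Pi$ and $d_W(K,\Kt)\le d_0$.
\end{lemma}

\begin{proof}
Otherwise we take increasing spaces $W_j$ with dense union and $d_0=1/j$. Compactness of $\Pi$ then yields $K\ne\Kt$ with $F_K=F_\Kt$. By Lemma~\ref{lem-runge}, there is $w$ such that both components of $v_K^w$ are positive on $\overline{\GC}$, so that $u_K^w=v_K^w$. The difference $u_\Kt^w-u_K^w$ has zero trace and zero reaction on $\GD$. Its extension by zero solves the Lam\'e system in $\hat\Omega$, and it vanishes by analyticity. The constraint is therefore inactive for $u_\Kt^w$ as well. Subtracting the two Robin conditions gives $Qv_K^w=0$, a contradiction.
\end{proof}

For $u=u_K^w$, we have $a_K(u,\varphi)\ge0$ whenever $\varphi\in H^1_\rD$ and $\varphi_\rN\ge0$ on $\GC$. Hence $\langle\lambda_K^w,\varphi_\rN\rangle:=a_K(u,\varphi)$ defines a nonnegative functional on $H^{1/2}(\GC)$, the {\it contact pressure}. Since $a_K(u{-}v_K^w,v_K^{w'})=0$, it is related to the reaction by
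\begin{align}\label{pressure}
\langle\Lambda_Kw-F_K(w),w'\rangle=\langle\lambda_K^w,(v_K^{w'})_\rN\rangle .
\end{align}
The total contact force controls the penetration of the unconstrained solution. The logarithm in the next estimate is the one known from Hertzian line contact, cf.\ \cite{Joh}.

\begin{lemma}\label{lem-hertz}
For $x\in J$ and all small $r>0$ we have $(v_K^w)_\rN(x)\ge-Cr\|w\|-C\langle\lambda_K^w,1\rangle|\log r|$.
\end{lemma}

\begin{proof}
Let $\chi_r=(2r)^{-1}1_{(x-r,x+r)}$ and $\varphi=G_K(\chi_re_\rN)$. The form of the kernel of $G_0$ gives $\|G_0(\chi_re_\rN)\|_\infty\le C|\log r|$, and the same bound holds for $\varphi$ by \eqref{ident} and \eqref{sup}. With $u=u_K^w$ and $v=v_K^w$, we get
$$
-\int\chi_rv_\rN\le\int\chi_r(u{-}v)_\rN=a_K(\varphi,u{-}v)=\langle\lambda_K^w,\varphi_\rN\rangle\le C\langle\lambda_K^w,1\rangle|\log r| .
$$
By \eqref{reg}, the mean value $\int\chi_rv_\rN$ differs from $v_\rN(x)$ by at most $Cr\|w\|$.
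\end{proof}

We now apply Lemma~\ref{lem-runge} with $\delta=\frac14$ to the targets $e_\rN$ and $(i,(y{-}x)^2)$, where $i\in\{0,1\}$ and $x\in J$. Let $W_0$ be the resulting space. For a given $\pi$, it contains uniformly bounded loads $w_\circ$ and $w_{i,x}$ such that
\begin{align}\label{loads}
|v_K^{w_\circ}-e_\rN|\le\tfrac14\qquad\text{and}\qquad|v_K^{w_{i,x}}-(i,t^2)|\le\tfrac14|t|^3\quad\text{ on }\GC .
\end{align}
The load $w_\circ$ opens the whole gap, while $w_{i,x}$ closes it exactly at $x$. We show that $w_{i,x}$ nearly closes the gap at $x$ also for $\Kt$.

\begin{lemma}\label{lem-touch}
Let $W\supset W_0$, and let $\|Q\|_\infty$ and $d=d_W(K,\Kt)$ be sufficiently small. Then
\begin{align}
|\langle(\Lambda_\Kt{-}\Lambda_K)w,w'\rangle|&\le Cd\,\|w\|\|w'\|&&\text{for }w,w'\in W,\label{linear}\\
|(v_\Kt^{w_{i,x}})_\rN(x)|&\le C\big(\omega(d)+\|Q\|_{C^\gamma}^2\big)&&\text{for }x\in J,\ i\in\{0,1\}.\label{touch}
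\end{align}
\end{lemma}

\begin{proof}
By \eqref{sup} we have $\frac12\le(v_\Kt^{w_\circ})_\rN\le\frac32$. On a ball of fixed radius around $w_\circ$, the constraint is thus inactive for both adhesives, and there $F_K=\Lambda_K$ and $F_\Kt=\Lambda_\Kt$. This gives \eqref{linear}.

Let $w\in W$ with $\|w\|\le C$. If $(v_K^w)_\rN\ge0$ on $\GC$, then $F_K(w)=\Lambda_Kw$. Using \eqref{pressure} for $\Kt$ with $w'=w_\circ$, together with \eqref{linear}, we get $\langle\lambda_\Kt^w,1\rangle\le Cd$. Lemma~\ref{lem-hertz} with $r=d$ (or with $r\to0$ if $d=0$) yields
\begin{align}\label{implication}
(v_K^w)_\rN\ge0\ \text{ on }\GC\quad\Longrightarrow\quad(v_\Kt^w)_\rN\ge-C\omega(d)\ \text{ on }J.
\end{align}
The same holds with $K$ and $\Kt$ interchanged.

Now take $w=w_{i,x}$ and $D=(v_\Kt^w-v_K^w)_\rN$. We have to estimate $D(x)$, and \eqref{implication} gives $D(x)\ge-C\omega(d)$. For the upper bound, put $L=\|D\|_{C^1(J')}$, so that $L\le C\|Q\|_{C^\gamma}$ by \eqref{reg}. On $J'$ we have
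$$
(v_\Kt^w)_\rN\ge\tfrac34t^2+D(x)-L|t|\ge D(x)-L^2 .
$$
Outside $J'$ we have $(v_\Kt^w)_\rN\ge c-\|D\|_\infty\ge D(x)$, because $Q$ is small. Hence $m:=\min_{\overline{\GC}}(v_\Kt^w)_\rN$ satisfies $D(x)\le m+L^2$. If $m>0$, the load $\bar w=w-\frac23mw_\circ$ satisfies $(v_\Kt^{\bar w})_\rN\ge0$ and $(v_K^{\bar w})_\rN(x)\le-m/2$. The interchanged version of \eqref{implication} then gives $m\le C\omega(d)$.
\end{proof}

We can now prove the main result.

\begin{thm}[Stability of the moduli]\label{thm-moduli}
Assume {\rm(A1)--(A4)}. There are a finite-dimensional space $W\subset\WW$ and a constant $C$ such that, for all $\pi,\tilde\pi\in\Pi$ and $d=d_W(K,\Kt)$,
\begin{align}\label{main-weak}
\|\tilde\kappa_\rT-\kappa_\rT\|_{\ZZ^{-1}}+\|\tilde\kappa_\rN-\kappa_\rN\|_{\ZZ^{-3}}\le C\omega(d).
\end{align}
Consequently,
\begin{align}\label{main}
\|\tilde\kappa_\rT-\kappa_\rT\|_\infty\le C\omega(d)^{s/(s+1)}\qquad\text{and}\qquad\|\tilde\kappa_\rN-\kappa_\rN\|_\infty\le C\omega(d)^{s/(s+3)} .
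\end{align}
\end{thm}

\begin{proof}
Since $\Pi$ is bounded, only small $d$ need to be considered. We let $W$ contain $W_0$ and a space from Lemma~\ref{lem-qual}, so that $\|Q\|_\infty$ is below any prescribed constant. By \eqref{ident} and \eqref{loads}, the quantity in \eqref{touch} equals $|(G_\Kt(Qv_K^{w_{i,x}}))_\rN(x)|$. We use Lemma~\ref{lem-green} first with $i=0$ and then with $i=1$. As $A$ and $B$ are nonzero,
\begin{align}\label{Phi}
\|\Phi_\rN\|_{L^\infty(J)}+\|\Phi_\rT\|_{L^\infty(J)}\le C\big(\omega(d)+\|Q\|_{C^\gamma}^2+[Q]\big).
\end{align}

We have $\Phi_\rT'=-2q_\rT$, and $\Phi_\rT$ is constant on each side of $I$. Hence $\|q_\rT\|_{\ZZ^{-1}}\le C\|\Phi_\rT\|_{L^\infty(J)}$. Further, $\Phi_\rN'''=2\uppi\HH q_\rN$, that is, $2\uppi q_\rN=-\HH\Phi_\rN'''$. Take $\chi\in C_c^\infty(J)$ equal to $1$ near $I$. The operator $\HH\partial^3$ has the symbol $-|\xi|^3$, so it maps $\chi\Phi_\rN\in L^\infty(\R)$ boundedly into $\ZZ^{-3}$. The remaining part $((1{-}\chi)\Phi_\rN)'''$ is obtained from $q_\rN$ through a kernel which is smooth for $y$ near $I$ and is $O(1/|x|)$ at infinity, together with all its derivatives. Its $H^1(\R)$ norm is thus at most $C[Q]$, and so is that of its Hilbert transform. Therefore the right-hand side of \eqref{Phi} bounds $\|Q\|_*$.

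By log-convexity, $\|Q\|_{C^\gamma}^2\le C\|Q\|_*\|Q\|_{\ZZ^{3+2\gamma}}$. The last factor is small together with $\|Q\|_\infty$, because $3+2\gamma<s$. The quadratic term can thus be absorbed, and
\begin{align}\label{high}
\|Q\|_*\le C_1\big(\omega(d)+[Q]\big).
\end{align}

It remains to remove $[Q]$. For distributions supported in $I$, the embedding of $\ZZ^{-m}$ into $H^{-m-\sigma}$ is compact. Hence there are finitely many smooth functions $\phi_k$, for instance trigonometric ones, such that
\begin{align}\label{low}
[Q]\le\frac1{4C_1}\|Q\|_*+C\sum_k\Big(\Big|\int q_\rT\phi_k\Big|+\Big|\int q_\rN\phi_k\Big|\Big).
\end{align}
We enlarge $W$ according to Lemma~\ref{lem-runge}. Then there are bounded loads $w,w'\in W$ for which $v_K^w$ and $v_\Kt^{w'}$ are $\delta$-close in $C^{3+\gamma}(J')$ to $\phi_ke_\rN$ and $e_\rN$, respectively. The algebra $C^{3+\gamma}(J')$ is embedded in $H^{3+\sigma}(J')$. So \eqref{ident} and \eqref{linear} give
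$$
\Big|\int q_\rN\phi_k\Big|\le C_\delta d+C\delta[Q],
$$
where the last $C$ does not depend on $\delta\le1$. We treat $q_\rT$ in the same way. For small $\delta$, \eqref{low} becomes $[Q]\le\|Q\|_*/(2C_1)+Cd$. Together with \eqref{high} this proves \eqref{main-weak}, and \eqref{main} follows from \eqref{interp}.
\end{proof}

\begin{remark}[Discretized parameters]
Suppose that $\pi,\tilde\pi\in\Pi$ differ by splines of a fixed degree on a uniform mesh with $n$ elements. Then $\|q\|_{C^1}\le Cn\|q\|_\infty$, and \eqref{main-weak} and \eqref{interp} give $\|q_\rT\|_\infty\le Cn\,\omega(d)$ and $\|q_\rN\|_\infty\le Cn^3\omega(d)$. The space $W$ does not depend on $n$. Refinement of the parameter mesh, which is used in \cite[Section 6]{AOR}, thus costs only a polynomial factor. This is to be compared with the exponential factor in \cite{Sin}.
\end{remark}

\section{Identification of the fracture toughness}\label{sect-tough}

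With the moduli under control, we use loads which keep the gap open and damage the adhesive only near one point.

\begin{thm}[Stability of all parameters]\label{thm-tough}
Assume {\rm(A1)--(A4)}. There are a finite-dimensional space $W\subset\WW$ and constants $R$, $C$ such that
$$
\|\tilde\pi-\pi\|_\infty\le C\,\omega\big(\hat d_{W,R}(\pi,\tilde\pi)\big)^{s/(s+3)}\qquad\text{for all }\pi,\tilde\pi\in\Pi.
$$
\end{thm}

\begin{proof}
Put $\hat d=\hat d_{W,R}(\pi,\tilde\pi)$ and $m=\|\tilde\alpha_\rF-\alpha_\rF\|_\infty$. We let $W$ contain the space from Theorem~\ref{thm-moduli}. By that theorem, we may assume that $m>0$ and $\|Q\|_\infty\le c_2m$, where the small constant $c_2$ is fixed last.

Write $\alpha=\alpha_\rF-h'(1)\ge1/M$, and similarly $\tilde\alpha$. By symmetry we may assume $(\tilde\alpha-\alpha)(x)=m$ at some $x\in I$. This is an interior maximum, so $\tilde\alpha-\alpha\ge-C_0t^2$ on $\GC$. Interpolation gives $\|(\tilde\alpha-\alpha)'\|_\infty\le Cm^{1-1/s}$. For small $c_1$ we therefore have
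\begin{align}\label{r}
\tilde\alpha-\alpha\ge m/2\quad\text{ for }\ |t|\le r:=c_1m^{1/s}.
\end{align}
Note also that $m\le Cr^2$.

We first choose the load. Put $b=M(C_0{+}1)$, $\beta=1/(2{+}2b)$, $\eta=\beta r^2/6\le1$, and $g=\eta+\alpha/(1{+}bt^2)$. Since $b\alpha\ge1$ and $b\tilde\alpha-C_0\ge1$,
$$
\eta-Ct^2\le g-\alpha\le\eta-2\beta t^2,\qquad
g-\tilde\alpha\le\eta-\frac{(b\tilde\alpha-C_0)t^2}{1+bt^2}\le\eta-2\beta t^2 .
$$
For $\pi\in\Pi$, $x\in I$ and $\eta\in[0,1]$, the targets $(2g/\kappa_\rN)^{1/2}e_\rN$ are bounded in $C^s$ and have uniformly positive normal components. Lemma~\ref{lem-runge} provides $W$, $R$ and a load $w$ such that $(v_K^w)_\rN\ge c$ and $|\frac12Kv_K^w{\cdot}v_K^w-g|\le\beta t^2$. For small $c_2$, the constraint is inactive for $\Kt$ as well. Consider the driving forces
$$
f=\tfrac12Kv_K^w{\cdot}v_K^w-\alpha\qquad\text{and}\qquad\tilde f=\tfrac12\Kt v_\Kt^w{\cdot}v_\Kt^w-\tilde\alpha .
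$$
Their quadratic terms differ by at most $C\|Q\|_\infty\le\min(\eta,m/4)$. Hence
\begin{align}\label{forces}
f\ge\eta-Ct^2,\qquad\max(f,\tilde f)\le\beta(r^2/3-t^2),\qquad\tilde f\le f-m/4\ \text{ for }|t|\le r .
\end{align}

Next we compare the damage. By \eqref{damage}, $\zeta=1-z_\pi^w$ solves the obstacle problem with the bounds $0\le\zeta\le1$, the right-hand side $f$, and the strictly monotone operator
$$
\mathcal L\zeta:=-\varepsilon\zeta''+h'(1)-h'(1{-}\zeta).
$$
The same holds for $\tilde\zeta=1-z_{\tilde\pi}^w$ with $\tilde f$. The function $\bar\zeta=\frac\beta{12\varepsilon}(r^2{-}t^2)_+^2$ is less than $1$ for small $c_1$, and $\mathcal L\bar\zeta\ge\beta(r^2/3-t^2)$. Testing by $\min(\zeta,\bar\zeta)$ gives $\zeta\le\bar\zeta$, and likewise $\tilde\zeta\le\bar\zeta$. Both functions are thus supported in $|t|\le r$. There $\tilde f\le f$, so that $\tilde\zeta\le\zeta$ by comparison.

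Both solutions belong to $H^2$, and $\mathcal L\zeta\ge f$ and $\mathcal L\tilde\zeta\le\tilde f_+$ almost everywhere. By \eqref{forces}, on an interval $|t|\le\rho:=c_3r$ we have
$$
\mathcal L\zeta-\mathcal L\tilde\zeta\ge\min(\eta/2,m/4)\ge cm .
$$
We multiply by $(1-t^2/\rho^2)_+^2$ and integrate by parts twice. This gives $cm\rho\le C\rho^{-2}\int(\zeta-\tilde\zeta)$. Altogether,
\begin{align}\label{mass}
\int(\zeta-\tilde\zeta)\ge cmr^3\qquad\text{and}\qquad\int\tilde\zeta\le Cr^5 .
\end{align}

Finally we probe the damaged adhesives by the load $w_\circ$. Put $\mu(K')=\langle\Lambda_{K'}w_\circ,w_\circ\rangle$, $z=1-\zeta$ and $\tilde z=1-\tilde\zeta$. For small $c_1$ and $c_2$, all the stiffness matrices $K'$ below are so close to $K$ that $(v_{K'}^{w_\circ})_\rN\ge\frac12$. The constraint is then inactive, and
$$
|\mu(K)-\mu(\Kt)|+|\mu(zK)-\mu(\tilde z\Kt)|\le C\hat d .
$$
By \eqref{ident}, $\mu(K)-\mu(\tilde zK)=\int\tilde\zeta Kv_K^{w_\circ}{\cdot}v_{\tilde zK}^{w_\circ}$. By \eqref{sup}, this differs from $\mu(\Kt)-\mu(\tilde z\Kt)$ by at most $C\|Q\|_\infty\int\tilde\zeta$. On the other hand, $\mu(zK)\le a_{zK}(v,v)$ for $v=v_{\tilde zK}^{w_\circ}$, by minimality. Using \eqref{mass}, we arrive at
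$$
cmr^3\le\int(\zeta-\tilde\zeta)Kv{\cdot}v\le\mu(\tilde zK)-\mu(zK)\le C\hat d+Cc_2mr^5 .
$$
For small $c_2$ the last term is absorbed, and \eqref{r} gives $m^{1+3/s}\le C\hat d$.
\end{proof}

\section{Optimality of the exponents and the role of the constraint}\label{sect-opt}

Theorem~\ref{thm-moduli} uses only loads which barely close the gap. To see that no other loads do better, we must deal with arbitrary contact sets. The key fact is that, near a contact point, the gap and its derivative with respect to the load cannot both be large.

We prove this first for a scalar problem. Let $B_\rho^+$ be the upper half-disc of radius $\rho$, let $T_\rho=(-\rho,\rho)$ be its base, and let $|U|_\rho$ be the quadratic mean of $U$ over $B_\rho^+$.

\begin{lemma}\label{lem-product}
Let $0<\delta<\frac14$ and $1/\delta<p<\infty$. Let $U\in H^2(B_1^+)$ and $V\in H^1(B_1^+)$ be harmonic, with $-\partial_2U=\lambda+f$ and $-\partial_2V=\mu+g$ on $T_1$. Assume that $U(0)=f(0)=0$ and that, on $T_1$,
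\begin{align}\label{compl}
U\ge0,\quad\lambda\ge0,\quad\lambda U=\lambda V=0,\quad\mu=0\text{ on }\{U>0\},\quad\langle\mu,\chi^2V\rangle\le0\ \text{ for }\chi\in C_c^\infty(T_1).
\end{align}
If $|U|_1$, $|V|_1$, $\|f'\|_{L^p}$ and $\|g\|_{L^p}$ are at most $1$, then $\mathsf a(\rho):=|U|_\rho+\rho^{2-\delta}$ and $\mathsf b(\rho):=|V|_\rho+\rho^{1-\delta}$ satisfy
$$
\mathsf a(\rho)\,\mathsf b(\rho)\le C(\delta,p)\,\rho^{2-2\delta}\qquad\text{for }0<\rho\le1 .
$$
\end{lemma}

\begin{proof}
We claim that there is $n=n(\delta,p)$ with the following property: for all such data and every $\rho\le1/n$, some $\theta\in[1/n,1/2]$ satisfies $(\mathsf{ab})(\theta\rho)\le\theta^{2-2\delta}(\mathsf{ab})(\rho)$. The lemma follows by iteration, since consecutive radii differ at most by the factor $n$.

If the claim fails, there are data and radii $\rho_n\le1/n$ for which the opposite inequality holds for all $\theta\in[1/n,1/2]$. Put $U_n=U(\rho_n\cdot)/\mathsf a(\rho_n)$ and $V_n=V(\rho_n\cdot)/\mathsf b(\rho_n)$. The rescaled data satisfy $\|f_n'\|_{L^p},\|g_n\|_{L^p}\le\rho_n^{\delta-1/p}\to0$. By \eqref{compl}, Caccioppoli's inequality holds for both functions. So $V_n$ is bounded in $H^1(B_{3/4}^+)$, and tangential difference quotients in the Signorini problem show that $U_n$ is bounded in $H^2(B_{3/4}^+)$.

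Along a subsequence, $U_n$ converges uniformly, $V_n$ converges in $L^2$, and the traces of $\nabla U_n$ and $V_n$ converge in $L^2(T_{3/4})$. The limits, denoted again by $U$ and $V$, satisfy $U(0)=0$ and all conditions in \eqref{compl} except possibly the last one, with $f=g=0$. Moreover,
\begin{align}\label{contra}
\big(|U|_\theta+\theta^{2-\delta}\big)\big(|V|_\theta+\theta^{1-\delta}\big)\ge\theta^{2-2\delta}\qquad\text{for all }\theta\le\tfrac12 .
\end{align}

We use a classical device, cf.\ \cite{Lew}. The holomorphic function $\Psi=(\partial_1U-\mathrm i\partial_2U)^2$ belongs to $W^{1,1}$. Its trace equals $(\partial_1U)^2-\lambda^2$, since $\lambda\,\partial_1U=0$. This is real, so $\Psi$ extends holomorphically across $T_{3/4}$. On an interval where $\Psi<0$ we have $\lambda>0$, and so $V=0$. On an interval where $\Psi>0$, the derivative $\partial_1U$ is continuous and nonzero. As $U\ge0$, this forces $U>0$, and so $\partial_2V=0$. In particular $\Psi(0)\le0$, and there are three cases.
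\begin{itemize}
\item If $\Psi(0)<0$, then $|U|_\theta=O(\theta)$, and $|V|_\theta=O(\theta)$ by odd reflection.
\item If $0$ is a simple zero of $\Psi$, then $|U|_\theta=O(\theta^{3/2})$. The function $V$ has zero Dirichlet data on one side of $0$ and zero Neumann data on the other. Separation of variables gives $|V|_\theta=O(\theta^{1/2})$.
\item If $\Psi(0)=\Psi'(0)=0$, then $|U|_\theta=O(\theta^2)$, and $|V|_\theta=O(\theta^{-\delta/2})$ because $V\in L^{4/\delta}$.
\end{itemize}
In each case the left-hand side of \eqref{contra} is $O(\theta^{2-3\delta/2})$, a contradiction.
\end{proof}

Let $y_0$ be the midpoint of $I$. We fix $\psi\in C_c^\infty(-1,1)$ with $\max|\psi|=1$ and with vanishing moments of the orders $0$ and $1$, and we put $\psi_r(y)=\psi((y{-}y_0)/r)$.

\begin{lemma}\label{lem-bump}
Let $\pi\in\Pi$, $\|w\|\le2$, $\|w'\|\le1$ and $u=u_K^w$. Assume that the derivative $\dot u$ of $\tau\mapsto u_K^{w+\tau w'}$ at $\tau=0$ exists in $H^1$. Then, for $0<\delta<\frac14$ and small $r$,
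$$
\Big|\int\psi_ru_\rT\dot u_\rT\Big|\le Cr\qquad\text{and}\qquad\Big|\int\psi_ru_\rN\dot u_\rN\Big|\le C_\delta r^{3-2\delta}.
$$
\end{lemma}

\begin{proof}
Fix $p>1/\delta$. We have $\|\dot u\|_{H^1}\le C$. Near compact parts of $\GC$, the field $u$ is bounded in $H^2$, by the standard difference-quotient estimate for the Signorini problem, cf.\ \cite{Kin}. For the traces this means that $u\in H^{3/2}_\loc\subset W^{1,p}_\loc$ and $\dot u\in H^{1/2}\subset L^p$. Hence $u_\rT\dot u_\rT\in H^{1/2}(J)$. As $\psi_r$ has mean zero, the fractional Poincar\'e inequality gives the first estimate.

For the second one we pass to a scalar problem. The traction of $u$ on $\GC$ is $\vartheta=\lambda e_\rN-Ku$, where $\lambda=\lambda_K^w\in L^2_\loc$. Take $\chi\in C_c^\infty(\GC)$ equal to $1$ on $J'$. The field $u-G_0(\chi\vartheta)$ is traction-free on $J'$, and hence smooth near $J$. We use \eqref{deriv} and apply $\HH$. The same argument works for $\dot u$, whose traction is $\dot\lambda e_\rN-K\dot u$. On $J$ we obtain
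\begin{align*}
\HH(\chi u_\rN)'&=\uppi A\lambda+f,& f&=-\uppi A\kappa_\rN u_\rN-2B\,\HH(\chi\kappa_\rT u_\rT)+f_0\in W^{1,p}(J),\\
\HH(\chi\dot u_\rN)'&=\uppi A\dot\lambda+g,& g&=-\uppi A\kappa_\rN\dot u_\rN-2B\,\HH(\chi\kappa_\rT\dot u_\rT)+g_0\in L^p(J),
\end{align*}
with $f_0,g_0\in C^\infty(J)$. Recall that $\HH\partial$ is the Dirichlet-to-Neumann operator of the Laplacian in the half-plane.

Put $\ell_0=|I|/8$ and $\ell=\min(\operatorname{dist}(y_0,\{u_\rN=0\}),\ell_0)$. Let $y_1$ be a contact point nearest to $y_0$ if $\ell<\ell_0$, and let $y_1=y_0$ otherwise. Let $V$ be the Poisson extension of $\chi\dot u_\rN$, and let $U$ be the Poisson extension of $\chi u_\rN$ plus $f(y_1)x_2$.

These functions satisfy \eqref{compl} on $J$, with the multipliers $\uppi A\lambda$, $\uppi A\dot\lambda$ and the data $f-f(y_1)$, $g$. Indeed, the derivative is two-sided, so $\dot u_\rN=0$ almost everywhere on $\{u_\rN=0\}$. The traces of $u^\tau=u_K^{w+\tau w'}$ converge locally uniformly as $\tau\to0$, so $\dot\lambda=0$ on $\{u_\rN>0\}$. The last condition follows from $(\lambda^\tau-\lambda)(u^\tau-u)_\rN\le0$ after division by $\tau^2$. For the half-discs centered at $y_1$ we conclude that
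\begin{align}\label{ab}
\mathsf a(\rho)\,\mathsf b(\rho)\le C\rho^{2-2\delta}\qquad\text{for }\ell<\rho\le3\ell_0 .
\end{align}
This is Lemma~\ref{lem-product}, after a fixed rescaling, if $\ell<\ell_0$. It is trivial if $\ell=\ell_0$.

Suppose that $\ell\le4r$. By Caccioppoli's inequality and the trace theorem, the quadratic means of $u_\rN$ and $\dot u_\rN$ over $|y-y_1|<5r$ are at most $C\mathsf a(10r)$ and $C\mathsf b(10r)$. The assertion then follows from \eqref{ab}.

Suppose now that $\ell>4r$, and let a hat denote composition with $x\mapsto y_0+\ell x$. There is no contact on $T_1$, so $\hat{\dot u}$ solves the Lam\'e system in $B_1^+$ with a homogeneous Robin condition. Its $H^1(B_1^+)$ norm is at most $C\ell^{-1/p}$, because $\dot u\in L^{2p}(\Omega)$. By elliptic regularity, the same bound holds in $C^1(T_{3/4})$. The rescaled function $\chi\kappa_\rT\dot u_\rT$ obeys this bound also in $L^p(\R)$. As $\HH$ commutes with dilations and its kernel is smooth off the diagonal, we get
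$$
\|\ell\hat g\|_{C^{1-1/p}(T_{1/2})}\le C\ell^{1-1/p}.
$$
Moreover, $\|\ell(\hat f-f(y_1))\|_{C^{1-1/p}(T_{1/2})}\le C\ell^{2-1/p}$. These are the Neumann data of $\hat V$ and $\hat U$. By the Schauder estimates, the norms of $\hat U$ and $\hat V$ in $C^{2-1/p}(T_{1/4})$ are at most $C\mathsf a(2\ell)$ and $C\mathsf b(2\ell)$. Since $\psi_r$ annihilates affine functions, \eqref{ab} yields
$$
\Big|\int\psi_ru_\rN\dot u_\rN\Big|\le Cr\,(r/\ell)^{2-1/p}\ell^{2-2\delta}\le Cr^{3-2\delta},
$$
which completes the proof.
\end{proof}

\begin{thm}[Optimality of the exponents]\label{thm-opt}
Assume {\rm(A1)--(A4)} and let $\theta>0$. If $\|\tilde\kappa_\rT-\kappa_\rT\|_\infty\le Cd_\WW(K,\Kt)^\theta$ for all $\pi,\tilde\pi\in\Pi$, then $\theta\le s/(s{+}1)$. If the same estimate holds for $\kappa_\rN$, then $\theta\le s/(s{+}3)$.
\end{thm}

\begin{proof}
Take $\pi=\pi_*$ and add $cr^s\psi_r$ to one of the moduli. For small $c$ and $r$, this gives $\tilde\pi\in\Pi$. By the envelope theorem, the optimal values of \eqref{signorini} for $\Kt$ and $K$ differ by
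$$
\frac12\int_0^1\!\!\int Qu_{K+\xi Q}^w{\cdot}u_{K+\xi Q}^w\dd y\dd\xi .
$$
The gradient of this function of $w$ is $F_\Kt(w)-F_K(w)$. Along any segment, $w\mapsto u^w_{K+\xi Q}$ is a Lipschitz curve in a Hilbert space. It is therefore differentiable almost everywhere and equals the integral of its derivative. Lemma~\ref{lem-bump} thus bounds the Lipschitz constant of the above function on the ball $\|w\|\le2$. We obtain $d_\WW(K,\Kt)\le Cr^{s+1}$ in the tangential case and $d_\WW(K,\Kt)\le C_\delta r^{s+3-2\delta}$ in the normal case. Since $\|Q\|_\infty=cr^s$, it remains to let $r\to0$ and then $\delta\to0$.
\end{proof}

Finally, we verify that the stability comes from the constraint, and not from the number of loads. The proof is a variant of the dimension-counting arguments in \cite{DR,KRS,Man}.

\begin{proposition}\label{prop-linear}
For no $\theta>0$ does an estimate $\|\Kt-K\|_\infty\le C\|\Lambda_\Kt-\Lambda_K\|_{\WW\to\WW^*}^\theta$ hold on $\Pi$, even if one of the two moduli is known.
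\end{proposition}

\begin{proof}
Let $K_*$ correspond to $\pi_*$, and define $S:\WW\to L^2(I;\R^2)$ by $Sw=v_{K_*}^w|_I$. By \eqref{ident},
$$
\Lambda_{K_*+Q}-\Lambda_{K_*}=S^*Y_QS\qquad\text{with}\qquad Y_Q=Q-QG_{K_*+Q}Q .
$$
The operators $Y_Q$ are uniformly bounded and depend continuously on $Q$. Since $K_*$ is smooth, $S$ is bounded into every $C^k(I)$. The orthogonal projection $P_n$ onto the vector polynomials of degree less than $n$ thus satisfies $\|S-P_nS\|\le C_kn^{-k}$ for every $k$.

Let the unknown entry of $Q$ be a linear combination of $4n^2{+}1$ disjoint translates of $\psi_r$ in $I$, where $r=cn^{-2}$. We normalize it by $\|Q\|_\infty=cr^s$, so that $K_*\pm Q$ are admissible. The Borsuk--Ulam theorem gives such a $Q$ with $P_nY_QP_n=P_nY_{-Q}P_n$. Then $\|\Lambda_{K_*+Q}-\Lambda_{K_*-Q}\|\le C_kn^{-k}$ for every $k$, whereas $\|Q\|_\infty\ge cn^{-2s}$.
\end{proof}

\section*{Concluding remarks}

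With the Signorini constraint, the identification of the adhesive from remote forces is only mildly ill-posed. It costs one derivative for $\kappa_\rT$ and three derivatives for $\kappa_\rN$. The tangential modulus is detected through the constant $B$, which couples tangential forces with normal displacements and vanishes in the incompressible limit $\nu\to\frac12$.

The space $W$ and the constants come from compactness arguments. We have no explicit bounds for them, and they may be large when $\GD$ is far from $\GC$. The data consist of the responses to all loads in a ball of $W$, so the theorems make no statement about one arbitrarily prescribed loading history. We have not decided whether the logarithm in \eqref{main} is necessary. Theorem~\ref{thm-opt} concerns measurements on the intact adhesive, and we do not claim that the exponent in Theorem~\ref{thm-tough} is optimal. Curved contact boundaries, three-dimensional bodies, and parameters unknown up to the ends of $\GC$ are not covered.

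\end{document}
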